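# Disjunction and the Decidability of Intuitionistic Bases for Temporal Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The answer sets of a finite propositional theory can be defined by intuitionistic entailment, as its safe beliefs. For temporal equilibrium models, such a characterisation is known over persistent frames of bounded intuitionistic depth. This raises the question whether one decidable temporal logic, contained in all the bounded-depth logics, can take the place of intuitionistic logic.

We show that the answer depends on disjunction. In its presence, consider any logic that has the basic axioms for "next" and "henceforth" and is contained in all the bounded-depth logics. If it recognises the equilibrium model of one fixed formula as a safe belief, then it is undecidable. If it is also the logic of a class of Kripke frames, it is not recursively enumerable. In contrast, in the language of conjunction, implication, falsum, "next" and "while", the logic of persistent frames without infinite ascending chains is decidable, and its safe beliefs are exactly the temporal equilibrium models. This language defines disjunction, "until" and "release" in temporal here-and-there logic.

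## 1 Introduction

Equilibrium logic (Pearce 2006) obtains answer sets by minimising models of the logic of here-and-there (HT). Yet the axioms of HT are not needed to define them. Pearce (1999) showed that intuitionistic logic (INT) suffices for disjunctive programs, and Osorio et al. (2005) extended this to propositional theories by means of *safe beliefs*. Answer set programming thus has a monotonic basis that is decidable and lies below every intermediate logic.

Temporal equilibrium logic (TEL; Aguado et al. 2023) adds linear-time operators. It rests on temporal here-and-there logic (THT), which is decidable (Balbiani and Diéguez 2016). There are several candidates for the role of INT. They include the decidable logic $\mathrm{ITL^e}$ of expanding frames, the logic $\mathrm{ITL^p}$ of persistent frames (Boudou et al. 2017; Balbiani et al. 2020), and a range of axiomatic and topological systems (Boudou et al. 2021).

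Cabalar et al. (2026) introduced temporal safe beliefs. They proved that these coincide with temporal equilibrium models over each logic $\mathrm{ITL}^{\mathrm{BD}_n}$ of persistent frames of depth at most $n$. They asked what happens over $\mathrm{ITL^e}$, $\mathrm{ITL^p}$ and Gödel temporal logic, and they named the lack of a complete axiomatisation as an obstacle to following Osorio's method.

Behind these questions lies a more general one. Call a logic a *basis* of TEL if its safe beliefs for finite theories are the temporal equilibrium models. Call it *fully intuitionistic* if it is contained in every $\mathrm{ITL}^{\mathrm{BD}_n}$. Is there a decidable, fully intuitionistic basis, among the known logics or elsewhere? We give two answers.

First, there is none among the logics that have disjunction and five basic axioms for "next" and "henceforth" (Theorem 2). We do not assume that the logic is complete for any semantics, or that it contains the axioms of persistence. Every decidable, fully intuitionistic logic of this kind already misses the unique equilibrium model of
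$$\Box(p\vee(p\to q))\to\Box(p\wedge q).$$
Moreover, a fully intuitionistic basis defined by Kripke frames has no effective complete axiomatisation.

Second, there is one if we give up disjunction, "until" and "release", and use the "while" operator of TEL instead (Theorem 3). It is the logic of Noetherian persistent frames. The restriction costs TEL no expressive power, since the omitted connectives are definable in THT. The same proof decides $\mathrm{ITL^p}$ in this language, which includes the connectives of the type system of Yuse and Igarashi (2006).

Section 2 develops the propositional tools. Section 3 presents the temporal logics and their safe beliefs. Sections 4 and 5 prove the two results, and Section 6 lists open problems. Auxiliary proofs are in the appendix.

## 2 Intuitionistic Logic with and without Disjunction

A *propositional model* is a non-empty poset $(P,\preccurlyeq)$ with a monotone valuation and the usual intuitionistic satisfaction relation. Infinite conjunctions and disjunctions are evaluated world by world. A formula *holds* in a model if it is true at every world. A poset or model is *Noetherian* if it has no infinite strictly ascending chain.

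### 2.1 Ladders

With disjunction, finitely many atoms generate infinitely many inequivalent formulas. We use a variant of the Rieger–Nishimura sequence (Nishimura 1960). The *ladder* $z$ on atoms $z_0,z_1,z_2$ is given by
$$z_{i+3}:=z_{i+2}\to z_{i+1}\vee z_i .$$

**Lemma 1.** The following are theorems of INT:

1. $z_i\to z_j$, for $i\ge1$ and $j\ge i+2$;
2. $(z_k\to z_l)\to z_{k+1}$, for $k\ge2$, $1\le l\le k+1$ and $l\ne k$.

Let $\Lambda_n$ be the poset on $\{0,\dots,n\}\cup\{*\}$ with greatest element $*$, in which two numbers satisfy $j\preccurlyeq i$ iff $i=j$ or $i\le j-2$. For every $j\ge0$, define the upset
$$A_j:=\{*\}\cup\{i\le n\mid i<j\text{ or }i=j+1\}.$$

**Lemma 2.** If $z_0,z_1,z_2$ have truth sets $A_j,A_{j+1},A_{j+2}$ in $\Lambda_n$, then each $z_i$ has truth set $A_{j+i}$.

### 2.2 Disjunction-free formulas

A propositional formula is *$\vee$-free* if it is built from variables and $\bot$ by $\wedge$ and $\to$. We say *infinitary $\vee$-free* when infinite conjunctions are also allowed.

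**Theorem 1** (Diego 1966; McKay 1968). Over finitely many variables there are only finitely many $\vee$-free formulas, up to equivalence in INT.

Representatives can be computed, since INT is decidable: close the variables and $\bot$ under $\wedge$ and $\to$ until nothing new appears.

The next lemma is related to interpolation for this fragment (Renardel de Lavalette 1989). Its purpose is to perform infinitely many expansions at once without creating an infinite chain.

**Lemma 3 (Expansion lemma).** Let $Z$ be a set of variables. For $j\in J$, let $F_j$ be a $\vee$-free formula over $Z_j\cup Y_j$, where $Z_j\subseteq Z$ is finite and the $Y_j$ are finite, pairwise disjoint and disjoint from $Z$. Let $\mathfrak N$ be a model over $Z$ such that, for each $j$, every $\vee$-free consequence of $F_j$ over $Z_j$ holds in $\mathfrak N$. Then there is a model $\mathfrak N'$ such that

1. every $F_j$ holds in $\mathfrak N'$;
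2. the same infinitary $\vee$-free formulas over $Z$ hold in $\mathfrak N$ and $\mathfrak N'$;
3. if $\mathfrak N$ is Noetherian, so is $\mathfrak N'$.

*Proof.* Let $U,U'$ range over the non-empty, finitely generated upsets of $\mathfrak N$. Write $\mathrm{Th}_j(U)$ for the set of $\vee$-free formulas over $Z_j$ that are true throughout $U$.

A *$j$-theory* is a set of $\vee$-free formulas over $Z_j\cup Y_j$ that contains $F_j$, omits $\bot$, and is closed under intuitionistic consequence within that language. It *lies over* $U$ if its formulas over $Z_j$ are exactly those in $\mathrm{Th}_j(U)$. By Theorem 1 there are finitely many $j$-theories. We need three facts.

(a) *Some $j$-theory lies over each $U$.* Take the consequences of $\{F_j\}\cup\mathrm{Th}_j(U)$. If one of them, $\chi$, is over $Z_j$, then $F_j$ entails $\xi\to\chi$ for some $\xi\in\mathrm{Th}_j(U)$. This implication holds in $\mathfrak N$, so $\chi\in\mathrm{Th}_j(U)$. In particular, $\bot$ is not a consequence.

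(b) *If $\Theta$ lies over $U$ and $U'\subseteq U$, then some extension of $\Theta$ lies over $U'$.* Take the consequences of $\Theta\cup\mathrm{Th}_j(U')$. If one of them, $\chi$, is over $Z_j$, then $\xi\to\chi\in\Theta$ for some $\xi\in\mathrm{Th}_j(U')$. This implication is true throughout $U$, so $\chi\in\mathrm{Th}_j(U')$.

(c) *If $\Theta$ lies over $U$, then every $j$-theory $\Theta'\supseteq\Theta$ lies over some $U'\subseteq U$.* By Theorem 1, one formula $\xi\in\Theta'$ over $Z_j$ entails all members of $\Theta'$ over $Z_j$. For each $\vee$-free $\chi\notin\Theta'$ over $Z_j$ we have $\xi\to\chi\notin\Theta$. So some world of $U$ satisfies $\xi$ but not $\chi$. Choose such a world for each of the finitely many inequivalent $\chi$, including $\bot$. These worlds generate the required $U'$.

The worlds of $\mathfrak N'$ are the pairs $(U,(\Theta_j)_{j\in J})$ such that each $\Theta_j$ is a $j$-theory over $U$ and, for all but finitely many $j$, is maximal among the $j$-theories over $U$. Put
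$$(U,(\Theta_j))\preccurlyeq(U',(\Theta'_j))\quad\text{iff}\quad U\supseteq U'\text{ and }\Theta_j\subseteq\Theta'_j\text{ for all }j.$$
A variable in $Z$ is true at such a pair if it is true throughout $U$. A variable in $Y_j$ is true if it belongs to $\Theta_j$.

By (a), every $U$ is the first component of a world. By (b), each such world has a successor with any prescribed first component $U'\subseteq U$. It follows by induction that an infinitary $\vee$-free formula over $Z$ is true at $(U,(\Theta_j))$ iff it is true throughout $U$. In the case of an implication that fails in $U$, let $U'$ be generated by a world of $U$ satisfying the antecedent but not the consequent. This proves item 2.

By (c), and by (b) for the other indices, each world has a successor with any prescribed $j$-theory $\Theta'\supseteq\Theta_j$ as its $j$-th component. It follows by induction that a $\vee$-free formula over $Z_j\cup Y_j$ is true at a world iff it belongs to $\Theta_j$. In the case $\alpha\to\beta\notin\Theta_j$, let $\Theta'$ be generated by $\Theta_j\cup\{\alpha\}$. This proves item 1.

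Finally, let $\mathfrak N$ be Noetherian. Passing from $U$ to $U'\subsetneq U$ removes at least one minimal element, and each new minimal element is strictly above a removed one. By well-foundedness of the multiset order (Dershowitz and Manna 1979), the first component of an ascending chain in $\mathfrak N'$ is eventually constant. From then on the maximal $\Theta_j$ cannot grow, and each of the finitely many others can grow only finitely often. ∎

## 3 Temporal Intuitionistic Logics and Safe Beliefs

Fix a countably infinite set of atoms. Temporal formulas are built with $\bot,\wedge,\vee,\to$ and the operators $\circ$ (next), $\mathsf U$ (until), $\mathsf R$ (release) and $\mathsf W$ (while). The *disjunction-free language* $\mathcal L^-$ uses only $\bot,\wedge,\to,\circ,\mathsf W$.

A *frame* $(P,\preccurlyeq,S)$ is a poset with an order-preserving function $S$. It is *persistent* if $S(w)\preccurlyeq u$ implies $u=S(v)$ for some $v\succcurlyeq w$. Its *depth* is the supremum of the sizes of its chains. A model adds a monotone valuation, and the temporal clauses are:

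- $w\models\circ\varphi$ iff $S(w)\models\varphi$;
- $w\models\varphi\,\mathsf U\,\psi$ iff for some $k$, $S^k(w)\models\psi$ and $S^i(w)\models\varphi$ for all $i<k$;
- $w\models\varphi\,\mathsf R\,\psi$ iff for all $k$, $S^k(w)\models\psi$ or $S^i(w)\models\varphi$ for some $i<k$;
- $w\models\varphi\,\mathsf W\,\psi$ iff for all $v\succcurlyeq w$ and all $k$, if $S^i(v)\models\psi$ for all $i<k$, then $S^k(v)\models\varphi$.

The last clause extends the one for THT in Aguado et al. (2023). The formula $\Box\varphi$ says that $\varphi$ is true at every $S^k(w)$. It can be written as $\bot\,\mathsf R\,\varphi$ or as $\varphi\,\mathsf W\,\top$.

The logics $\mathrm{ITL^e}$, $\mathrm{ITL^p}$ and $\mathrm{ITL}^{\mathrm{BD}_n}$ consist of the formulas valid on all frames, on all persistent frames, and on all persistent frames of depth at most $n$, respectively. We write $\mathrm{ITL^N}$ for the logic of Noetherian persistent frames.

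For a poset $P$, the *product frame* $P\times\mathbb N$ orders each layer $P\times\{k\}$ like $P$ and has $S(w,k)=(w,k+1)$. It is persistent. The THT frame is the product frame of the two-element chain.

A *temporal atom* is a formula $\circ^kp$. The clauses above translate each $\varphi$ and time $k$ into an infinitary propositional formula $[\varphi]_k$ over temporal atoms. For example, $[p]_k=\circ^kp$, $[\circ\varphi]_k=[\varphi]_{k+1}$ and
$$[\varphi\,\mathsf W\,\psi]_k=\bigwedge_{m\ge k}\Big(\bigwedge_{k\le i<m}[\psi]_i\to[\varphi]_m\Big).$$

**Observation 1.** Regard a persistent model as a propositional model whose variables are the temporal atoms. Then $S^k(w)\models\varphi$ iff $w\models[\varphi]_k$. This follows by induction on $\varphi$, because $S^k$ maps the worlds above $w$ onto those above $S^k(w)$. Conversely, every propositional model over temporal atoms on a poset $P$ is layer $0$ of a model on $P\times\mathbb N$.

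### 3.1 Temporal logics

Our negative result concerns arbitrary logics, so we need a definition that does not mention frames.

**Definition 1.** A *temporal logic* is a set $X$ of formulas, in a language that includes $\bot,\wedge,\vee,\to,\circ,\Box$, which contains INT and the axioms

- (A1) $\circ(p\to q)\to(\circ p\to\circ q)$,
- (A2) $\circ(p\vee q)\to\circ p\vee\circ q$,
- (A3) $\Box(p\to q)\to(\Box p\to\Box q)$,
- (A4) $\Box p\to p\wedge\circ\Box p$,
- (A5) $\Box(p\to\circ p)\to(p\to\Box p)$,

and is closed under modus ponens, substitution, and necessitation for $\circ$ and $\Box$.

These principles belong to the basic system for strong "henceforth" of Boudou et al. (2021). They are valid on all frames.

**Definition 2.** A *consequence relation for $X$* is a relation $\models_X$ between theories and formulas that is preserved by substitutions and satisfies the following condition: if $\Delta\models_X\varphi$, and $\chi\to\delta\in X$ for all $\delta\in\Delta$, then $\chi\to\varphi\in X$.

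Derivability from $\Delta\cup X$ by modus ponens is one example. Local consequence over a class of frames with logic $X$ is another, and it is the one we use for logics given by frames.

### 3.2 Temporal equilibrium logic and its bases

For sets $H\subseteq T$ of temporal atoms, $\langle H,T\rangle$ is the THT model with $H$ "here" and $T$ "there", evaluated here at time $0$. The set $T$ is a *temporal equilibrium model* of $\Gamma$ if $\langle T,T\rangle\models\Gamma$ and no $H\subsetneq T$ has $\langle H,T\rangle\models\Gamma$. Put
$$\Delta_T:=\{\circ^i\neg\neg p\mid\circ^ip\in T\}\cup\{\circ^i\neg p\mid\circ^ip\notin T\}.$$

**Definition 3** (after Cabalar et al. 2026). The set $T$ is an *$X$-safe belief* of $\Gamma$ if $\Gamma\cup\Delta_T\not\models_X\bot$ and $\Gamma\cup\Delta_T\models_Xa$ for every $a\in T$.

As in the introduction, a logic with a consequence relation is a *basis* if the two notions agree for all finite theories in its language. It is *fully intuitionistic* if its theorems are valid on all persistent frames of finite depth.

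The contraction argument of Cabalar et al. (2026) extends from finite depth to Noetherian frames.

**Proposition 1.** Over any class of Noetherian persistent frames that contains the THT frame, the safe beliefs of every theory are its temporal equilibrium models. In particular, $\mathrm{ITL^N}$ is a fully intuitionistic basis.

**Observation 2.** Mere conservativity over INT would be too weak a requirement. Take the THT frame together with the finite frames in which $S$ is the identity. On the latter, the temporal operators reduce to propositional ones. The logic of this class is therefore a decidable basis conservative over INT, but only because nothing changes over time outside THT.

## 4 Undecidability of Bases with Disjunction

Let
$$\gamma:=\Box(p\vee(p\to q))\to\Box(p\wedge q),\qquad T_\gamma:=\{\circ^ip,\circ^iq\mid i\ge0\}.$$
The formula is modelled on the premise of Casari's schema from intermediate predicate logic.

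The set $T_\gamma$ is the only temporal equilibrium model of $\gamma$. Indeed, $\langle T,T\rangle\models\gamma$ iff $T\supseteq T_\gamma$. For such $T$, every $\langle H,T\rangle$ satisfies the antecedent of $\gamma$, so it satisfies $\gamma$ iff $H\supseteq T_\gamma$.

**Observation 3.** None of the three logics that Cabalar et al. (2026) ask about is a basis. On $(\omega+1)\times\mathbb N$, make $p$ true at $(j,k)$ iff $j>k$, make $q$ true iff $j=\omega$, and make all other atoms false. The antecedent of $\gamma$ fails at $(j,0)$ for every finite $j$. So $(0,0)$ satisfies $\{\gamma\}\cup\Delta_{T_\gamma}$ but not $q$. For real-valued Gödel semantics (Aguilera et al. 2025), give $q$ the constant value $1/2$ and give $p$ the value $1/2+1/(k+3)$ at time $k$.

We show that no decidable, fully intuitionistic temporal logic avoids this failure.

### 4.1 An induction principle from one safe belief

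**Lemma 4.** Let $X$ be a temporal logic with a consequence relation. If $T_\gamma$ is an $X$-safe belief of $\{\gamma\}$, then $X$ contains
$$\gamma\wedge\Box\neg\neg(p\wedge q)\to q.\tag{C}$$

*Proof.* We have $\{\gamma\}\cup\Delta_{T_\gamma}\models_Xq$. Substitute $\bot$ for every atom other than $p$ and $q$. Each resulting premise is implied in $X$ by $\gamma\wedge\Box\neg\neg(p\wedge q)$, so Definition 2 applies. ∎

Fix a temporal logic $X$ and a formula $h=\Box h_0$. Write $\vdash\varphi$ for $h\to\varphi\in X$. By (A4) and (A5), $h$ implies $\circ h$ and $\Box h$, so $\vdash$ is closed under both necessitation rules. By (A1) and (A2), $\circ$ is monotone and commutes with $\wedge$ and $\vee$. By (A3) and (A5),
$$\text{if }\vdash\rho\to\circ\rho\text{ and }\vdash\rho\to\psi,\text{ then }\vdash\rho\to\Box\psi.\tag{1}$$
Taking $\rho=\psi\wedge\circ\Box\psi$ gives
$$\vdash\psi\wedge\circ\Box\psi\to\Box\psi.\tag{2}$$

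The next lemma says that, in proving an invariant, we may assume a form of excluded middle at the next instant.

**Lemma 5 (Induction lemma).** Let $X$ contain (C). Suppose that $\vdash\neg\neg\Box\theta$ and
$$\vdash\theta\wedge\circ(\alpha\vee(\alpha\to\theta))\to\circ\theta.$$
Then $\vdash\theta\to\circ\theta$.

*Proof.* Put $t:=\Box\theta$, and substitute $\alpha\vee t$ for $p$ and $t$ for $q$. Both $p\wedge q$ and $\Box(p\wedge q)$ become equivalent to $t$. The antecedent of $\gamma$ becomes
$$\varepsilon:=\Box\big(\alpha\vee t\vee(\alpha\vee t\to t)\big).$$
Since $\vdash\Box\neg\neg t$, formula (C) yields $\vdash(\varepsilon\to t)\to t$.

As $t$ implies $\theta$, the formula $\varepsilon$ implies $\circ(\alpha\vee(\alpha\to\theta))$. It also implies $\circ\varepsilon$. The hypothesis therefore gives $\vdash\theta\wedge\varepsilon\to\circ(\theta\wedge\varepsilon)$, and (1) gives $\vdash\theta\wedge\varepsilon\to t$. Hence $\vdash\theta\to t$, and $t$ implies $\circ\theta$. ∎

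### 4.2 Counter machines

Representing counters by positions on ladders is a familiar technique in modal and intermediate logic (see Chagrov and Zakharyaschev 1997, Chapter 16). Here the ladders move with time. The difficulty is that $X$ need not let $\circ$ commute with implication, and Lemma 5 will make up for this.

A *machine* $M$ is a finite directed graph with an initial state and a set $E$ of labelled edges. Each state has either one outgoing edge, labelled $\mathrm{inc}(c)$, or two, labelled $\mathrm{zero}(c)$ and $\mathrm{dec}(c)$, where $c\in\{1,2\}$. Starting with both counters at $0$, it has a unique infinite run $e_0,e_1,\dots$, which takes the edge $\mathrm{zero}(c)$ at a test iff counter $c$ is $0$.

An edge $e'$ *follows* $e$ if it starts where $e$ ends. There are disjoint sets $\mathit{Acc},\mathit{Rej}\subseteq E$, each closed under following. The machine *accepts* or *rejects* if its run enters the corresponding set. By recording the parity of time in the states, we may assume that $E$ is divided into two *parity classes*, with each edge followed only by edges of the other class.

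Two-counter machines simulate Turing machines (Minsky 1967). Hence no decidable set separates the accepting machines from the rejecting ones, and the machines that do not accept are not recursively enumerable.

Take four ladders $x^1,y^1,x^2,y^2$ on distinct atoms. For each such ladder $z$, let $\delta_z(e):=2$ if $z=y^c$ and $e$ is labelled $\mathrm{inc}(c)$, or if $z=x^c$ and $e$ is labelled $\mathrm{dec}(c)$. Otherwise let $\delta_z(e):=1$. Put $D_z(k):=\sum_{l<k}\delta_z(e_l)$. Before step $k$, counter $c$ then has the value $D_{y^c}(k)-D_{x^c}(k)$.

We use the edges as atoms, together with one further atom $d$. Let $h=\Box h_0$, where $h_0$ is the conjunction of:

- (H1) $\neg\neg d$, $d\to\circ d$, and $d\to z_i$ for each ladder $z$ and $i\le2$;
- (H2) $\bigvee E$, $e\wedge e'\to d$ for $e\ne e'$, and $e\to\bigvee\{\circ e'\mid e'\text{ follows }e\}$ for each $e$;
- (H3) $e\to(\circ z_i\leftrightarrow z_{i+\delta_z(e)})$ for each $e$, each ladder $z$ and $i\le2$;
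- (H4) $e\to(y^c_2\to x^c_2)$ if $e$ is labelled $\mathrm{zero}(c)$, and $e\to(x^c_2\to y^c_3)$ if it is labelled $\mathrm{dec}(c)$.

Since $z_i$ implies $z_{i+3}$, we have $\vdash d\to z_i$ for every $i$. Define
$$\iota:=e_0\wedge\bigwedge_{c}\bigwedge_{i\le2}(x^c_i\leftrightarrow y^c_i),\qquad g:=\bigvee_c(y^c_5\wedge y^c_6),$$
$$\psi:=\bigvee\mathit{Acc}\to g,\qquad\Phi_M:=h\wedge\iota\to\Box\psi.$$
The formula $g$ will record that a wrong branch has been taken at a test.

**Lemma 6.** If $X$ contains (C), then $\vdash e\to(\circ z_i\leftrightarrow z_{i+\delta_z(e)})$ for every edge $e$, every ladder $z$ and every $i\ge0$.

*Proof.* Fix $z$ and write $\delta$ for $\delta_z$. We use induction on $i$, for all edges simultaneously. The cases $i\le2$ are (H3).

Let $i\ge3$. Then $z_i=\alpha\to\beta$, where $\alpha=z_{i-1}$ and $\beta=z_{i-2}\vee z_{i-3}$. The induction hypothesis gives
$$\vdash e\to\big(z_{i+\delta(e)}\leftrightarrow(\circ\alpha\to\circ\beta)\big).\tag{3}$$
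With (A1), this yields $\vdash e\wedge\circ z_i\to z_{i+\delta(e)}$.

For the converse, let $E_0$ be either parity class and $E_1$ the other. Put
$$\theta:=\bigvee_{e\in E_0}(e\wedge z_{i+\delta(e)})\vee\bigvee_{e\in E_1}(e\wedge z_i).$$
By (H1) and (H2) we have $\vdash d\to\theta$. So (1) gives $\vdash d\to\Box\theta$, and hence $\vdash\neg\neg\Box\theta$. Since two distinct edges together imply $d$, we also have
$$\vdash e'\wedge\theta\to z_i\qquad(e'\in E_1).\tag{4}$$

We verify the remaining hypothesis of Lemma 5. Reasoning under $\vdash$, assume $\theta$ and $\circ(\alpha\vee(\alpha\to\theta))$. There are two kinds of disjunct in $\theta$.

1. Suppose $e\wedge z_i$ with $e\in E_1$. By (H2), we may assume $\circ e'$ for some $e'\in E_0$. The induction hypothesis gives $\circ z_{i-\delta(e)}$. As $i-\delta(e)\ge1$ and $\delta(e)+\delta(e')\ge2$, Lemma 1 gives $\circ z_{i+\delta(e')}$. Hence $\circ\theta$.

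2. Suppose $e\wedge z_{i+\delta(e)}$ with $e\in E_0$. We may assume $\circ e'$ for some $e'\in E_1$, so it suffices to derive $\circ z_i$. By (A2), we have $\circ\alpha$ or $\circ(\alpha\to\theta)$. In the first case, (3) gives $\circ\beta$ and hence $\circ z_i$. In the second, (4) gives $\circ(\alpha\to z_i)$, and $\alpha\to z_i$ is equivalent to $z_i$.

Lemma 5 now yields $\vdash\theta\to\circ\theta$. For $e\in E_0$, the formula $e\wedge z_{i+\delta(e)}$ thus implies $\circ\theta$ and $\circ\bigvee E_1$. By (4) it implies $\circ z_i$. Since $E_0$ was either class, this covers all edges. ∎

**Lemma 7.** Let $X$ contain (C). If $M$ does not accept, then $\vdash\iota\to\circ^k\psi$ for every $k$. If $M$ rejects, then $\Phi_M\in X$.

*Proof.* By Lemma 1, $y^c_5\wedge y^c_6$ implies $y^c_j$ for all $j\ge5$. So (H2) and Lemma 6 give $\vdash g\to\circ g$.

Put $\pi_k:=\bigwedge_{l\le k}\circ^le_l$. Iterating Lemma 6, we obtain
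$$\vdash\pi_k\to(\circ^{k+1}z_i\leftrightarrow z_{i+D_z(k+1)})\tag{5}$$
for all $z$ and $i$. We claim that
$$\vdash\iota\to\pi_k\vee\circ^kg.\tag{6}$$
The case $k=0$ is immediate. For the step, $\circ^kg$ implies $\circ^{k+1}g$, so assume $\iota$ and $\pi_k$. By (H2) and (A2), we may assume $\circ^{k+1}e$ for some $e$ following $e_k$. If $e=e_{k+1}$, we have $\pi_{k+1}$.

Otherwise $e$ is the wrong branch of a test on some counter $c$. Let $i=D_{x^c}(k+1)$ and $j=D_{y^c}(k+1)$. Note that $\iota$ implies $x^c_l\leftrightarrow y^c_l$ for all $l$. We apply (H4) at time $k+1$, followed by (A1) and (5).

- If $e$ is labelled $\mathrm{zero}(c)$, then $j>i$ and we obtain $y^c_{j+2}\to y^c_{i+2}$.
- If $e$ is labelled $\mathrm{dec}(c)$, then $j=i$ and we obtain $y^c_{j+2}\to y^c_{j+3}$.

In both cases Lemma 1(2) gives $y^c_{j+3}$. By (5) we get $\circ^{k+1}y^c_3$, and Lemma 1(1) gives $\circ^{k+1}g$. This proves (6).

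An edge outside $\mathit{Acc}$ implies $\psi$, by (H2) and $\vdash d\to g$. So does $g$. The first assertion therefore follows from (6).

Now suppose $e_N\in\mathit{Rej}$. The formula $\rho:=\bigvee\mathit{Rej}\vee g$ implies both $\circ\rho$ and $\psi$. By (1) and (6), $\vdash\iota\to\circ^N\Box\psi$. Together with the first assertion, $N$ applications of (2) give $\vdash\iota\to\Box\psi$. ∎

**Lemma 8.** If $M$ accepts, then $\Phi_M$ fails on some frame $\Lambda_n\times\mathbb N$.

*Proof.* Let $e_N\in\mathit{Acc}$ and $n:=2N+7$. In layer $k$, make $e_k$ true everywhere, and make $d$ and the other edges true only at $*$. For each ladder $z$ and $i\le2$, give $z_i$ the truth set $A_{i+D_z(k)}$. By Lemma 2, this describes the truth set of $z_i$ for every $i$.

Formulas (H1)–(H3) hold by construction. For (H4), only the edge $e_k$ needs checking in layer $k$. Let $i=D_{x^c}(k)$ and $j=D_{y^c}(k)$. If $e_k$ is labelled $\mathrm{zero}(c)$, then $i=j$. If it is labelled $\mathrm{dec}(c)$, then $j>i$, so $A_{i+2}\subseteq A_{j+3}$. Thus $(n,0)\models h\wedge\iota$.

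At $(n,N)$ an accepting edge is true. But $5+D_{y^c}(N)\le n-2$ for both counters, so both formulas $y^c_5$ are false there. Hence $\psi$ fails at $(n,N)$. ∎

**Theorem 2.** Let $X$ be a temporal logic whose theorems are valid on all frames $\Lambda_n\times\mathbb N$. Suppose that $T_\gamma$ is an $X$-safe belief of $\{\gamma\}$, for some consequence relation for $X$. Then $X$ is undecidable. If $X$ is also the logic of a class of frames, it is not recursively enumerable.

In particular, no temporal logic in the sense of Definition 1 is at once decidable, fully intuitionistic and a basis of TEL.

*Proof.* By Lemma 4, $X$ contains (C). By Lemmas 7 and 8, the set $\{M\mid\Phi_M\in X\}$ contains every rejecting machine and no accepting one. So $X$ is undecidable.

The logic of a class of frames contains $\chi\to\Box\psi$ whenever it contains $\chi\to\circ^k\psi$ for all $k$. For such $X$, the same lemmas show that $\Phi_M\in X$ iff $M$ does not accept.

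The last assertion follows because each $\Lambda_n\times\mathbb N$ is persistent and of finite depth. ∎

The posets $\Lambda_n$ have a greatest element and width at most two. The theorem therefore still applies if we add weak excluded middle or the axiom of width two.

**Observation 4.** If $X$ contains the persistence axiom $(\circ p\to\circ q)\to\circ(p\to q)$, then Lemma 6 follows directly from (3), without (C). The conclusions of Theorem 2 then hold without the hypothesis on safe beliefs. This applies to $\mathrm{ITL^p}$.

## 5 A Decidable Basis without Disjunction

By Theorem 2, $\mathrm{ITL^N}$ is not recursively enumerable. We now show that its restriction to $\mathcal L^-$ is decidable. First we record that this restriction loses nothing for TEL. The result complements the definability of "eventually" from "henceforth" in THT (Balbiani et al. 2020).

**Proposition 2.** Every temporal formula can be effectively translated into a THT-equivalent formula of $\mathcal L^-$ over the same atoms.

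The decision procedure has two ingredients. The traces of worlds in Noetherian models form the least fixpoint of an operator on sets of infinite words. Lemma 3 then confines this fixpoint to a computable finite list of $\omega$-regular sets, so we can find it without iterating the operator.

### 5.1 A fixpoint characterisation of traces

Fix a finite set $\Sigma\subseteq\mathcal L^-$ that contains $\bot$ and is closed under subformulas. Take a propositional variable $\varphi^k$ for each $\varphi\in\Sigma$ and $k\ge0$. For $\varphi$ other than an atom, define $\mathrm{def}(\varphi,k)$ as follows.

| $\varphi$ | $\mathrm{def}(\varphi,k)$ |
|---|---|
| $\bot$ | $\bot$ |
| $\alpha\wedge\beta$ | $\alpha^k\wedge\beta^k$ |
| $\alpha\to\beta$ | $\alpha^k\to\beta^k$ |
| $\circ\alpha$ | $\alpha^{k+1}$ |
| $\alpha\,\mathsf W\,\beta$ | $\bigwedge_{m\ge k}(\beta^k\wedge\dots\wedge\beta^{m-1}\to\alpha^m)$ |

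Let $\mathcal D$ be the set of all equivalences $\varphi^k\leftrightarrow\mathrm{def}(\varphi,k)$. Identifying $p^k$ with $\circ^kp$, these say that each $\varphi^k$ is equivalent to $[\varphi]_k$. By Observation 1, a formula $\varphi\in\Sigma$ belongs to $\mathrm{ITL^N}$ iff $\varphi^0$ holds in all Noetherian models of $\mathcal D$.

The *trace* of a world is the set of variables true at it. We identify sets of these variables with words in $(2^\Sigma)^\omega$. Let $G$ be the set of traces of worlds in Noetherian models of $\mathcal D$.

Each $\mathrm{def}(\varphi,k)$ is a conjunction of Horn clauses. This has two consequences. It is true at $w$ iff it is classically true under the trace of every $v\succcurlyeq w$. Also, its classical models are closed under non-empty intersections.

For a set $K$ of words, let $\mathrm{Op}(K)$ consist of the words $u$ such that, whenever $\mathrm{def}(\varphi,k)$ is defined:

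- (O1) if $\varphi^k\in u$, then $\mathrm{def}(\varphi,k)$ is classically true under $u$;
- (O2) if $\varphi^k\notin u$, then $\mathrm{def}(\varphi,k)$ is classically false under some $v\in K\cup\{u\}$ with $v\supseteq u$.

**Lemma 9.** The set $G$ is the least $K$ with $\mathrm{Op}(K)\subseteq K$.

*Proof.* Let $u\in\mathrm{Op}(G)$. For each witness $v\in G$ used in (O2), take a rooted Noetherian model of $\mathcal D$ whose root has trace $v$. Place a new root with trace $u$ below their disjoint union. The result is a Noetherian model.

If $\varphi^k\in u$, then $\varphi^k$ is true at all the old worlds, and so is $\mathrm{def}(\varphi,k)$. By (O1), the latter is true at the new root as well. If $\varphi^k\notin u$, it is false at the new root by (O2). Thus $\mathcal D$ holds and $u\in G$.

Conversely, let $\mathrm{Op}(K)\subseteq K$ and take a Noetherian model of $\mathcal D$. If all strict successors of a world have their traces in $K$, then its own trace lies in $\mathrm{Op}(K)$, and hence in $K$. Noetherian induction gives $G\subseteq K$. ∎

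Put $B:=2^\Sigma\times2^\Sigma$. A word over $B$ specifies a pair of sets of variables, which we call *assumed* and *marked*. Let $\mathit{Ref}\subseteq B^\omega$ be the set of words for which there is a Noetherian model of $\mathcal D$ in which every assumed variable holds and some marked variable does not hold.

**Lemma 10.** We have $u\in G$ iff $\bot^0\notin u$ and $(u,\{x\})\in\mathit{Ref}$ for every variable $x\notin u$.

*Proof.* From left to right, use the submodel generated by a world with trace $u$.

Conversely, for each $x\notin u$ there is $v_x\in G$ with $u\subseteq v_x$ and $x\notin v_x$. Thus $u$ is the intersection of the non-empty family of the $v_x$. Each $v_x$ satisfies (O1), so $u$ does too, by the Horn property. If $x=\varphi^k\notin u$ and $\varphi$ is not an atom, then some world above one with trace $v_x$ falsifies $\mathrm{def}(\varphi,k)$ classically. This gives (O2). Hence $u\in\mathrm{Op}(G)\subseteq G$. ∎

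### 5.2 Replacing blocks of time

We describe a finite stretch of time by what it implies about a fixed finite set of *interface variables*. These are $\mathit{in}_\varphi$ and $\mathit{out}_\varphi$ for $\varphi\in\Sigma$, two variables $b_\eta$ and $c_\eta$ for each $\eta=\alpha\,\mathsf W\,\beta$ in $\Sigma$, and one variable $\mu$.

For a word $s\in B^+$ of length $n$, let $F_s$ be the conjunction of:

1. the assumed variables of $s$;
2. $\varphi^k\leftrightarrow\mathrm{def}(\varphi,k)$ for $k<n$, where $\varphi$ is neither an atom nor a $\mathsf W$-formula;
3. $\eta^k\leftrightarrow\alpha^k\wedge(\beta^k\to\eta^{k+1})$ for $k<n$ and $\eta=\alpha\,\mathsf W\,\beta$;
4. $\mathit{in}_\varphi\leftrightarrow\varphi^0$ and $\mathit{out}_\varphi\leftrightarrow\varphi^n$ for $\varphi\in\Sigma$;
5. $b_\eta\leftrightarrow\bigwedge_{m<n}(\beta^0\wedge\dots\wedge\beta^{m-1}\to\alpha^m)$ and $c_\eta\leftrightarrow\bigwedge_{m<n}\beta^m$ for $\eta=\alpha\,\mathsf W\,\beta$;
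6. the equivalence of $\mu$ with the conjunction of the marked variables of $s$.

This is a finite $\vee$-free formula. The *type* of $s$ is the set of its $\vee$-free consequences over the interface variables. Write $s\approx s'$ if $s$ and $s'$ have the same type. By Theorem 1 there are finitely many types, and the type of a word is computable.

**Lemma 11.**

1. If $s_j\approx s'_j$ for all $j\ge0$ and $s_0s_1\cdots\in\mathit{Ref}$, then $s'_0s'_1\cdots\in\mathit{Ref}$.
2. If $s_0\approx s'_0$ and $s_1\approx s'_1$, then $s_0s_1\approx s'_0s'_1$.

*Proof.* Let $F_j$ and $F'_j$ be copies of $F_{s_j}$ and $F_{s'_j}$ in which every variable is tagged with $j$. We write the tag as an argument.

For item 1, let $\mathcal E$ consist of all the formulas
$$\mathit{out}_\varphi(j)\leftrightarrow\mathit{in}_\varphi(j+1),\qquad
\mathit{in}_\eta(j)\leftrightarrow\bigwedge_{l\ge j}\big(c_\eta(j)\wedge\dots\wedge c_\eta(l-1)\to b_\eta(l)\big).$$
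They are infinitary $\vee$-free formulas over the tagged interface variables.

The formulas of the first kind join the blocks into one time line. Given the definitions of $b_\eta$ and $c_\eta$, those of the second kind state $\eta^k\leftrightarrow\mathrm{def}(\eta,k)$ at the first instant $k$ of each block. Moreover, $\mathrm{def}(\eta,k)$ is equivalent to $\alpha^k\wedge(\beta^k\to\mathrm{def}(\eta,k+1))$. So $\mathcal D$ implies clause 3, and clause 3 carries the equivalences of $\mathcal D$ backwards from the block boundaries to all other instants.

Up to renaming and explicitly defined variables, the models of $\mathcal E\cup\{F_j\mid j\ge0\}$ are therefore the models of $\mathcal D$ in which the assumed variables of $s_0s_1\cdots$ hold. That word is in $\mathit{Ref}$ iff there is such a model that is Noetherian and in which some $\mu(j)$ does not hold.

Take such a model and keep only its interface variables. Since $s_j\approx s'_j$, it satisfies the hypothesis of Lemma 3 for the formulas $F'_j$. We obtain a Noetherian model of all the $F'_j$ in which $\mathcal E$ still holds and the same $\mu(j)$ does not. Hence $s'_0s'_1\cdots\in\mathit{Ref}$.

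For item 2, let $\mathcal E$ instead consist of
$$\mathit{in}_\varphi\leftrightarrow\mathit{in}_\varphi(0),\qquad\mathit{out}_\varphi(0)\leftrightarrow\mathit{in}_\varphi(1),\qquad\mathit{out}_\varphi\leftrightarrow\mathit{out}_\varphi(1),$$
$$b_\eta\leftrightarrow b_\eta(0)\wedge(c_\eta(0)\to b_\eta(1)),\qquad c_\eta\leftrightarrow c_\eta(0)\wedge c_\eta(1),\qquad\mu\leftrightarrow\mu(0)\wedge\mu(1).$$
In the same sense, the models of $\mathcal E\cup\{F_0,F_1\}$ are those of $F_{s_0s_1}$. A $\vee$-free interface formula outside the type of $s_0s_1$ fails in one of them. By Lemma 3 it fails in a model of $\mathcal E\cup\{F'_0,F'_1\}$, so it is outside the type of $s'_0s'_1$. The converse is symmetric. ∎

We use Büchi's theorem (Büchi 1962): the sets of infinite words definable in monadic second-order logic over $(\mathbb N,<)$ are effectively the $\omega$-regular sets, and inclusion between them is decidable.

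**Theorem 3.** The logic $\mathrm{ITL^N}\cap\mathcal L^-$ is decidable. It is fully intuitionistic, and for every theory in $\mathcal L^-$ its safe beliefs are exactly the temporal equilibrium models.

*Proof.* The second sentence follows from Proposition 1. To decide a formula $\varphi$, choose $\Sigma$ containing it.

By Lemma 11(2), $\approx$ is a congruence of finite index. Since types are computable, we obtain a finite automaton for each class by extending representatives one letter at a time until no new type appears.

By Ramsey's theorem, every word in $B^\omega$ lies in $C_0C_1^\omega$ for some classes $C_0,C_1$. By Lemma 11(1), each such set is contained in $\mathit{Ref}$ or disjoint from it. So $\mathit{Ref}$ is a union of sets of this form. We can list Büchi automata for all the finitely many unions of this kind.

Substitute each of these unions for $\mathit{Ref}$ in the condition of Lemma 10. That condition is monadic second-order, so we obtain a finite list of $\omega$-regular sets $K_1,\dots,K_r$, one of which is $G$.

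Conditions (O1) and (O2) are monadic second-order as well. We can therefore decide which $K_i$ satisfy $\mathrm{Op}(K_i)\subseteq K_i$. By Lemma 9, $G$ is one of these and is contained in all of them. Their intersection thus gives an automaton for $G$.

Finally, $\varphi\in\mathrm{ITL^N}$ iff every $u\in G$ contains $\varphi^0$, which is decidable. ∎

**Corollary 1.** The logic $\mathrm{ITL^p}\cap\mathcal L^-$ is decidable.

## 6 Conclusions

We asked whether one decidable logic below all the logics $\mathrm{ITL}^{\mathrm{BD}_n}$ can define temporal equilibrium models through safe beliefs. With disjunction and axioms (A1)–(A5), none can. Recognising a single safe belief already supplies an induction principle strong enough to simulate counter machines. For bases of this kind given by Kripke frames, there is no effective complete calculus either.

In the language $\mathcal L^-$, Noetherian persistent frames provide such a logic. The two results are compatible because the translation into $\mathcal L^-$ preserves equivalence in THT, and hence equilibrium models in every context, but does not preserve intuitionistic equivalence.

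Several questions remain. We have not determined the complexity of $\mathrm{ITL^N}\cap\mathcal L^-$ or given it a natural Hilbert calculus. We do not know whether the intersection of all the $\mathrm{ITL}^{\mathrm{BD}_n}$ is decidable in $\mathcal L^-$. Nor do we know whether the disjunction property can replace validity on the ladder frames in Theorem 2.

## Appendix A Proofs

**Proof of Lemma 1.** For $i\ge1$, the formula $z_i$ is a disjunct in the consequents of both $z_{i+2}$ and $z_{i+3}$. Every integer greater than $1$ is a sum of twos and threes, which gives item 1.

For item 2, recall that $z_{k+1}=z_k\to z_{k-1}\vee z_{k-2}$. If $l=k+1$, use contraction. If $l<k$, then $z_l$ implies $z_{k-1}\vee z_{k-2}$, either trivially or by item 1. ∎

**Proof of Lemma 2.** The set $A_{j+2}\setminus(A_{j+1}\cup A_j)$ is $\{j+3\}$ if $j+3\le n$, and is empty otherwise. In the first case, $A_{j+3}$ is the set of $w$ with $w\not\preccurlyeq j+3$. In the second, it is all of $\Lambda_n$. So it is the truth set of $z_3$ in both cases, and the claim follows by induction. ∎

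**Proof of Proposition 1.** We regard models as propositional models over temporal atoms, by Observation 1. Then $\Delta_T$ asserts $\neg\neg a$ for $a\in T$ and $\neg a$ for $a\notin T$.

Let $T$ be a temporal equilibrium model of $\Gamma$. The model $\langle T,T\rangle$ shows that $\Gamma\cup\Delta_T$ is consistent. Suppose that $w\models\Gamma\cup\Delta_T$ but $w\not\models T$. Choose $v\succcurlyeq w$ maximal with $v\not\models T$, and let $H\subsetneq T$ be its set of temporal atoms.

Every strict successor of $v$ satisfies exactly the temporal atoms in $T$. There is at least one such successor, because $v\models\neg\neg a$ for $a\in T\setminus H$. Relating $v$ to "here" and its strict successors to "there" is thus a bisimulation with $\langle H,T\rangle$. Bisimulations preserve infinitary formulas, so $\langle H,T\rangle\models\Gamma$. This contradicts minimality.

Conversely, let $T$ be a safe belief. Some world satisfies $\Gamma\cup\Delta_T$, and hence $T$. It and all its successors satisfy exactly the temporal atoms in $T$, so $\langle T,T\rangle\models\Gamma$. Any $\langle H,T\rangle$ that satisfies $\Gamma$ also satisfies $\Delta_T$, and therefore has $H=T$. ∎

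**Proof of Proposition 2.** In THT, as in HT, $\alpha\vee\beta$ is equivalent to $((\alpha\to\beta)\to\beta)\wedge((\beta\to\alpha)\to\alpha)$. We may therefore use $\vee$ in defining $\mathsf R$ and $\mathsf U$. Put
$$m:=\Box\big((\alpha\vee\neg\alpha)\wedge(\beta\vee\neg\beta)\big),\qquad{\sim}\chi:=\chi\to m,$$
$$r:=(\neg\neg\beta)\,\mathsf W\,(\neg\alpha),\qquad u:=\neg\big((\neg\beta)\,\mathsf W\,(\neg\neg\alpha)\big).$$
Both here and there, $r$ and $u$ have the values that $\alpha\,\mathsf R\,\beta$ and $\alpha\,\mathsf U\,\beta$ have there. We claim that
$$\alpha\,\mathsf R\,\beta\;\equiv\;r\wedge\Big(\big(m\vee(\beta\wedge(\alpha\vee{\sim}{\circ}m\vee\circ r))\big)\,\mathsf W\,{\sim}\alpha\Big),$$
$$\alpha\,\mathsf U\,\beta\;\equiv\;u\wedge{\sim}\Big(\big(m\vee({\sim}\beta\wedge({\sim}\alpha\vee{\sim}{\circ}m\vee{\sim}{\circ}u))\big)\,\mathsf W\,\alpha\Big).$$

It suffices to check this at time $0$. There, $m$ is always true, so both second conjuncts are true and the two sides agree.

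Let $n\le\omega$ be the first time at which $m$ is true here, with $n=\omega$ if there is none. From time $n$ on, $\alpha$ and $\beta$ have the same values here and there. So $r$ and $u$ give the correct values here from then on, and the left arguments of both displayed $\mathsf W$-formulas are true. This settles the case $n=0$.

Let $n>0$. Before time $n$, the operator $\sim$ acts here as classical negation, and ${\sim}{\circ}m$ fails only at time $n-1$. Evaluated here, the first $\mathsf W$-formula therefore says:

- $\beta$ is true at each $k<n$ that is not preceded by an occurrence of $\alpha$;
- if $n$ is finite and $\alpha$ does not occur before $n$, then $r$ is true at $n$.

This is the condition for $\alpha\,\mathsf R\,\beta$. The second $\mathsf W$-formula says:

- $\beta$ is false at each $k<n$ such that $\alpha$ is true at all earlier times;
- if $n$ is finite and $\alpha$ is true at all times before $n$, then $u$ is false at $n$.

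This is the negation of the condition for $\alpha\,\mathsf U\,\beta$. In both cases the first conjunct changes nothing here, because truth here implies truth there. Replacing subformulas from the inside out completes the translation. ∎

**Proof of Corollary 1.** Define $G$ and $\mathit{Ref}$ using all models of $\mathcal D$. The inclusion $\mathrm{Op}(G)\subseteq G$ and Lemmas 10 and 11 hold with the same proofs. So $G$ again occurs in a computable finite list of $\omega$-regular sets.

Clearly $G\subseteq\mathrm{Op}(G)$. Conversely, let $\emptyset\ne K\subseteq\mathrm{Op}(K)$. Order $K$ by inclusion and let each word be its own trace. By (O1) and (O2), this is a model of $\mathcal D$, so $K\subseteq G$.

Hence $G$ is the union of those listed sets $K$ that satisfy $K\subseteq\mathrm{Op}(K)$. We can compute this union and conclude as in Theorem 3. ∎
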